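# Locally Private Sampling in High Dimensions via Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling under local differential privacy (LDP) with Wasserstein error, when the client's distribution has a bounded density ratio with respect to a public prior. Wasserstein projection is known to be an optimal mechanism, but its error in this setting was unknown, and the existing algorithms for it take time exponential in the dimension. We prove a symmetrization inequality for the projection and use it to determine the minimax $W_p$ risk for every $p\ge1$. The formula is exact on spheres and exact up to $O(d^{-1/2})$ for a Gaussian prior on $\mathbb R^d$. We then construct the *Guided Threshold Mechanism (GTM)*, a purely private sampler that attains the Gaussian $W_1$ value to any prescribed accuracy. It uses a number of score evaluations that does not depend on $d$, or $O(d)$ density evaluations. Finally, we show that clipping and linear mechanisms, which are minimax optimal for $f$-divergences, can have diverging error while the optimal error tends to zero.

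## 1 Introduction

Local differential privacy (LDP) [1] allows a client to release information without trusting the server. In *private sampling* [2, 3], the client holds a distribution $\mu$, such as a model fitted to personal data. It releases one sample whose law should be close to $\mu$ and yet reveal little about it.

Takakura, Liew and Hasegawa [4] proposed measuring the error in Wasserstein distance. They showed that every LDP mechanism is dominated by a Wasserstein Projection Mechanism (WPM). Several of their motivating examples, including word and item embeddings, are high dimensional. Two obstacles remain there.

- *Degenerate worst case.* Over all inputs, the hardest one is a point mass. A mechanism that privatizes a single draw from $\mu$ is therefore already minimax optimal. On a high-dimensional sphere with a fixed budget, its error is almost that of ignoring the input.
- *Exponential cost.* The algorithms of [4] operate on a finite support, whose size in a discretization is exponential in the dimension.

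For $f$-divergences, the usual remedy for the first obstacle is a public prior $m$ and the assumption $a\le d\mu/dm\le b$ [3, 5]. Clipping the density is then minimax optimal, and so is mixing $\mu$ with the prior.

We solve the Wasserstein version of this problem, and the answer is very different. Take a Gaussian prior, large $b$, $a\le 1/b$, and a budget $\varepsilon$ that is a fixed fraction of $\log b$. Ignoring the input gives error about $\sqrt{2\log b}$. Clipping and mixing improve on this by $o(1)$. The optimal error in high dimension is
$$\sqrt{2\log b}-\sqrt{2\varepsilon}+o(1),$$
and it can be attained without solving a high-dimensional transport problem.

The paper makes three contributions.

- **Exact risk.** Symmetrizing the input can only increase the error of WPM (Theorem 1). This yields the minimax risk and the optimal base measure (Theorem 2).
- **An efficient optimal sampler.** GTM is $\varepsilon$-LDP on all inputs and attains the optimal Gaussian $W_1$ value, with no loss in the constant, in time polynomial in $d$ (Theorem 3 and Corollary 4).
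- **A separation.** We compute the limiting risk of the best linear mechanism. It can exceed the optimum by an unbounded factor (Theorem 5 and Corollary 6).

### 1.1 Related Work

**Private sampling.** Exact local minimax risks are known for $f$-divergences [3, 5, 6], and recent work treats several samples in total variation [7]. These losses do not see the metric. The closest work is [4], whose characterization of LDP mechanisms is the starting point of our lower bound. It solves the unrestricted problem on the sphere, where the optimum is a threshold mechanism of PrivUnit type [8]. GTM can be viewed as a Gaussian threshold mechanism whose direction changes during sampling. Central-model sampling [9] and synthetic data [10, 11] protect one record rather than the whole distribution.

**Transport and isoperimetry.** Wasserstein projection under an upper density bound was studied in [12] and was recently shown to be nonexpansive in $W_2$ [13]. Balls maximize the cost of transporting a Euclidean set into its complement [14, 15]. Our proof of Theorem 1 rearranges dual potentials, an idea used in [15]. Talagrand's inequality [16] controls the error of ignoring the input, but not the gain from a positive budget.

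**Stochastic constructions.** GTM builds on the Föllmer process [17, 18]. Applying $\Phi^{-1}$ to a heat flow and comparing with a half-space comes from proofs of Gaussian isoperimetry and noise stability [19, 20, 21]. Algorithmic forms of concentration and of Talagrand's inequality appear in [22, 23]. The new ingredient here is Lemma 8, a sequential coupling that enforces a pointwise density bound at exactly the half-space cost.

### 1.2 Notation

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\varphi,\Phi$ for the standard normal density and distribution function. The function $\psi=\varphi/\Phi$ is decreasing and satisfies $-x\le\psi(x)\le1+|x|$. Inverses of distribution functions are quantile functions. For a function $g$ on a probability space, $g^*$ is its quantile function. The letter $C$ denotes absolute constants, and $1\le p<\infty$.

## 2 Preliminaries

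### 2.1 Private Sampling with a Public Prior

Let $\mathcal X$ be a Polish metric space with a probability measure $m$. A mechanism $\mathcal M:\mathcal P(\mathcal X)\to\mathcal P(\mathcal X)$ is *$\varepsilon$-LDP* if $\mathcal M[\mu]\le e^\varepsilon\mathcal M[\mu']$ for all $\mu,\mu'$. Define the *band*
$$B_{a,b}=B_{a,b}(m)=\{\mu\in\mathcal P(\mathcal X): am\le\mu\le bm\}.$$
Throughout, $0\le a<1<b$, $\varepsilon>0$ and $ae^\varepsilon<b$. If the last condition fails, the inputs in the band can be sampled exactly. The minimax risk is
$$\mathcal R_p(m)=\inf_{\mathcal M\ \varepsilon\text{-LDP}}\ \sup_{\mu\in B_{a,b}}W_p(\mathcal M[\mu],\mu).$$
The band restricts only the utility requirement. Privacy must hold for every input.

### 2.2 Projection Mechanisms

By [4, Appendix B], the range of any $\varepsilon$-LDP mechanism lies in $B_{\alpha,e^\varepsilon\alpha}(m')$ for some probability measure $m'$ and some $\alpha\in[e^{-\varepsilon},1]$. Conversely, any mechanism with such a range is $\varepsilon$-LDP. These sets are the *LDP polytopes*.

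WPM returns a point of the polytope that is closest to $\mu$ in $W_p$. The KL projection mechanism (KPM) [2, 3], with $m'=m$, rescales $d\mu/dm$ and clips it to $[\alpha,e^\varepsilon\alpha]$.

## 3 Exact Risk of Wasserstein Projection

### 3.1 Symmetrization

**Definition (Isoperimetric model).** A continuous distribution function $F$ is a *model* for $m$ if, for all $t\in(0,1)$, $r>0$ and Borel sets $A$,
$$m(A)\ge t\quad\Longrightarrow\quad m\{x:\operatorname{dist}(x,A)<r\}\ge F(F^{-1}(t)+r).$$
A *height function* is a 1-Lipschitz map $\xi:\mathcal X\to\mathbb R$ whose distribution function under $m$ is $F$.

The Gaussian and spherical isoperimetric inequalities [24, Chapter 2] give two examples.

- For $\gamma$, the model is $\Phi$ and $\xi(x)=x_1$.
- For the uniform measure $\sigma$ on $S^d$ with geodesic distance, $\xi$ is the distance to a pole and $F$ is its distribution function.

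For $\mu=fm$, let $L_\mu(t)=\int_0^tf^*$ be its Lorenz curve, and put $q_\mu=F^{-1}\circ L_\mu^{-1}$. Every $\mu\in B_{a,b}$ satisfies $L_\mu(t)\ge L_{a,b}(t):=\max\{at,1-b(1-t)\}$. Hence $q_\mu\le q_{a,b}$, where
$$q_{a,b}(u)=F^{-1}\Big(\min\Big\{\frac ua,\ 1-\frac{1-u}b\Big\}\Big),\qquad 0<u<1,$$
with $u/0=\infty$.

**Theorem 1 (Symmetrization).** Let $F$ be a model for $m$, and let $0\le\alpha\le1\le\beta$. For every $\mu\ll m$,
$$\min_{\nu\in B_{\alpha,\beta}}W_p(\nu,\mu)\le\big\|(q_\mu-q_{\alpha,\beta})_+\big\|_{L^p(0,1)}.$$
Equality holds if $d\mu/dm$ is a nondecreasing function of a height function.

The proof is in Appendix B. For a Gaussian prior, the theorem says that among inputs with a given Lorenz curve, one that depends monotonically on a single coordinate is the hardest.

### 3.2 Minimax Risk and Optimal Base Measure

Call $(\alpha,\beta)$ *admissible* if $a\le\alpha\le1\le\beta\le b$ and $\beta=e^\varepsilon\alpha$. Define
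$$R_p=\min_{(\alpha,\beta)\text{ admissible}}\|q_{a,b}-q_{\alpha,\beta}\|_{L^p(0,1)},$$
using the model of the prior under consideration. This is a minimization over one scalar.

**Theorem 2 (Minimax Risk).** On every sphere $S^d$, $\mathcal R_p(\sigma)=R_p$. For the Gaussian prior, $R_p$ does not depend on $d$, and
$$R_p-\frac{C(p+\varepsilon+\log b)}{\sqrt d}\le\mathcal R_p(\gamma)\le R_p .$$
In both cases, projection onto $B_{\alpha,\beta}$ for a minimizing pair has worst-case error $R_p$.

Appendix C contains the proof. The lower bound allows arbitrary base measures, so a multiple of the prior is optimal, asymptotically so in the Gaussian case.

For the Gaussian prior and $p=1$, the value is explicit. Set
$$z_{a,b}=\Phi^{-1}\Big(\frac{1-a}{b-a}\Big),\qquad J_{a,b}=(b-a)\varphi(z_{a,b}),$$
with $J=0$ when either index equals 1. The function $q_{a,b}$ is the quantile function of the density $(a+(b-a)\mathbf 1\{t>-z_{a,b}\})\varphi(t)$, whose mean is $J_{a,b}$. Therefore
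$$R_1=J_{a,b}-\max_{(\alpha,\beta)\text{ admissible}}J_{\alpha,\beta}.\tag{1}$$

**Other priors.** If $m$ is the image of $\gamma$ under an $L$-Lipschitz map, then $\Phi(\cdot/L)$ is a model, so the risk is at most $L$ times the Gaussian $R_p$. This covers Lipschitz latent-variable generators. By Caffarelli's contraction theorem [25], it also covers $L^{-2}$-strongly log-concave priors.

## 4 Efficient Implementation: Guided Threshold Mechanism

Theorem 1 is proved by duality and gives no algorithm. We now construct a sampler for $m=\gamma$.

**Access to the input.** For $\mu=f\gamma$, an oracle returns the value and gradient of $f_t(x)=\mathbb Ef(x+\sqrt t\,\zeta)$, where $\zeta\sim\gamma$. For $t<1$, this is equivalent to the density and score of the noised variable $(1-t)X+\sqrt{t(1-t)}\,\zeta$ with $X\sim\mu$. Given a number of steps $n$, define for $0\le t<n$
$$G(t,x)=\frac{f_{1-t/n}(x/\sqrt n)-a}{b-a},\qquad \Sigma(t,x)=\Phi^{-1}(G(t,x)).$$

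**One step.** For $S\in\mathbb R$ and $r\in\mathbb R^d$ with $|r|<1$, let
$$\mathsf u(S,r,x)=\frac{S+r\cdot x}{\sqrt{1-|r|^2}}.$$
If $x\sim\gamma$ and $\zeta_0\sim N(0,1)$ are independent, then $U=r\cdot x+\sqrt{1-|r|^2}\,\zeta_0$ is standard normal. Computing $\Pr(U>-S)$ in two ways gives
$$\int\Phi(\mathsf u(S,r,x))\,d\gamma(x)=\Phi(S).\tag{2}$$

Let $\Lambda_{S,r}$ be the law of $x$ given $U>-S$. Its $\gamma$-density is $\Phi(\mathsf u(S,r,\cdot))/\Phi(S)$. Under this law, the component of $x$ orthogonal to $r$ is standard Gaussian and independent of the component along $r$. The latter is distributed as
$$|r|\,U_S+\sqrt{1-|r|^2}\,\zeta_0,\tag{3}$$
where $U_S$ is an independent standard normal conditioned to exceed $-S$.

Let $\Gamma_{T,S,r}$ be the map that sends $\Lambda_{T,r}$ to $\Lambda_{S,r}$ by matching quantiles along $r$ and fixing the orthogonal component. For $r=0$ it is the identity.

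> **Algorithm 1: Guided Threshold Mechanism**
>
> **Input:** the oracle, $(a,b)$, an admissible pair with $\alpha<1<\beta$, and integers $N<n$.
>
> 1. Set $S_0=z_{a,b}$, $T_0=z_{\alpha,\beta}$ and $P_0=0$. Set $\iota=1$ if $T_0\ge S_0$, and $\iota=-1$ otherwise.
> 2. For $k=0,\dots,n-1$:
>    - (a) Let $r_k$ be the projection of $\nabla\Sigma(k,P_k)$ onto the ball of radius $(n-k)^{-1/2}$. If $k\ge N$ or this vector is undefined, set $r_k=0$ instead.
>    - (b) Draw $y_{k+1}$ from the $\gamma$-density
>      $$y\mapsto\frac{\alpha+(\beta-\alpha)\Phi(\mathsf u(T_k,r_k,y))}{\alpha+(\beta-\alpha)\Phi(T_k)}.$$
>    - (c) Set $x_{k+1}=\Gamma_{\iota T_k,\iota S_k,\iota r_k}(y_{k+1})$.
>    - (d) Set $T_{k+1}=\mathsf u(T_k,r_k,y_{k+1})$, $S_{k+1}=\mathsf u(S_k,r_k,x_{k+1})$ and $P_{k+1}=P_k+x_{k+1}$.
> 3. Return $Y=n^{-1/2}(y_1+\dots+y_n)$.

The algorithm maintains two paths. The increments $y_k$ produce the output, and their likelihood ratios telescope to a number in $[\alpha,\beta]$. The increments $x_k$ form a hidden path along which the oracle is queried.

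Step (b) samples a mixture of $\gamma$ and $\Lambda_{T_k,r_k}$. Counting scalar sampling and one-dimensional distribution functions and their inverses at unit cost, the algorithm uses $N$ oracle calls and $O(nd)$ operations.

**Theorem 3 (Optimality of GTM).** Let $s=\frac{1-a}{b-a}$, $\kappa=\log\frac1{s(1-s)}$ and $\eta\in(0,1]$. For a sufficiently large absolute constant $C_0$, set
$$\ell=\lceil C_0(p+\kappa)/\eta^2\rceil,\qquad n=\ell^{\,2\lceil p\rceil+12},\qquad N=n-n/\ell .$$
Let $\nu$ be the output law of Algorithm 1. The following statements hold in every dimension.

1. For arbitrary oracle answers, $\nu\in B_{\alpha,\beta}$. In particular, GTM is $\varepsilon$-LDP.
2. If $\mu\in B_{a,b}$, then
$$W_1(\nu,\mu)\le J_{a,b}-J_{\alpha,\beta}+\eta .$$
For the maximizing pair in (1), this bound is $R_1+\eta$.
3. If $\mu\in B_{a,b}$ and $z_{\alpha,\beta}\ge z_{a,b}$, then
$$W_p(\nu,\mu)\le z_{\alpha,\beta}-z_{a,b}+C\alpha^{1/p}\sqrt{p+\kappa}+\eta .$$

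The proof is in Appendix D. Part 1 shows that an inaccurate score model can harm utility but not privacy. The oracle can also be replaced by the density access that KPM requires.

**Corollary 4 (Density Access).** Fix $a,b,\varepsilon$ and $\eta$. There is an $\varepsilon$-LDP mechanism with $W_1$ error at most $R_1+\eta$ on $B_{a,b}$ that uses $O(d)$ evaluations of $f$ and $O(d^2)$ operations.

This is proved in Appendix E. If the prior is the image of $\gamma$ under an $L$-Lipschitz map $H$, one can run the mechanism on $f\circ H$ and output $H(Y)$. The error is then at most $L(R_1+\eta)$.

## 5 Comparison with Baselines

A mechanism is *linear* if it draws one point from $\mu$ and applies a fixed Markov kernel. We require such a mechanism to be private only among inputs in the band, which strengthens the lower bound. Put
$$\lambda=\frac{e^\varepsilon-1}{b-1+e^\varepsilon(1-a)}\in(0,1).$$
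This is the largest weight for which the mixture $\lambda\mu+(1-\lambda)\gamma$ is private on the band.

**Theorem 5 (Linear Mechanisms and KPM).** For the Gaussian prior, every linear mechanism that is $\varepsilon$-LDP on $B_{a,b}$ has worst-case $W_1$ error at least
$$(1-\lambda)J_{a,b}-O_{a,b}(d^{-1/2}).$$
The mixture has error at most $(1-\lambda)J_{a,b}$. KPM has worst-case error at least $(1-\lambda)J_{a,b}$ in every dimension.

**Corollary 6 (Large Budgets).** Fix $p\ge1$ and $\vartheta\in(0,1]$. Let $b\to\infty$ with $a\le1/b$ and $\varepsilon=\vartheta\log b$. Then
$$R_p=\sqrt{2\log b}-\sqrt{2\varepsilon}+o(1),$$
and GTM achieves this $W_p$ error in every dimension with $\operatorname{polylog}b$ oracle calls. In contrast,
$$(1-\lambda)J_{a,b}=\begin{cases}\sqrt{2\log b}+o(1),&\vartheta<1,\\[2pt] (\tfrac12+o(1))\sqrt{2\log b},&\vartheta=1.\end{cases}$$

Both statements are proved in Appendix F. At $\varepsilon=\log b$ and in sufficiently high dimension, the error of GTM tends to zero, while the errors of KPM and of all linear mechanisms diverge.

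## 6 Conclusion

Around a Gaussian or spherical prior, isoperimetry determines the Wasserstein cost of local privacy. In high dimension, randomizing a single record can be far from optimal, so the client benefits from using its whole distribution. For Gaussian priors, GTM realizes this benefit in polynomial time.

**Limitations and Future Work.** We prove that GTM attains the exact limiting value only for $p=1$. For $p>1$, WPM attains it, and GTM matches it in the regime of Corollary 6. The exponent in the step count is large and has not been optimized. The analysis uses real arithmetic, and we report no experiments. An efficient sampler that attains $R_2$ for all parameters remains open.

## A Auxiliary Results

The first lemma uses Theorem 1, whose proof does not rely on this appendix.

**Lemma 7.** Let $\nu,\nu'\le D\gamma$ be probability measures, with $D>1$.

- (a) If $g$ is $L$-Lipschitz, then $\|g-\int g\,d\gamma\|_{L^p(\nu)}\le CL\sqrt{p+\log D}$.
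- (b) $W_p(\nu,\gamma)\le C\sqrt{p+\log D}$ and $W_1(\nu,\gamma)\le\psi(\Phi^{-1}(1/D))$.
- (c) If $\omega$ is the total variation distance between $\nu$ and $\nu'$, then $W_p(\nu,\nu')\le C\sqrt{p+\log D}\;\omega^{1/(2p)}$.

*Proof.* Gaussian concentration states that $\gamma(g-\int g\,d\gamma\ge t)\le e^{-t^2/(2L^2)}$. The two-sided tail under $\nu$ is thus at most $\min\{1,2De^{-t^2/(2L^2)}\}$, and integrating gives (a).

Theorem 1 with $\alpha=\beta=1$ gives $W_p(\nu,\gamma)\le\|q_{0,D}-\Phi^{-1}\|_p$. Part (a) in dimension one bounds the norms of both quantile functions. For $p=1$, the right side equals $J_{0,D}=\psi(\Phi^{-1}(1/D))$. This proves (b).

For (c), leave the common part of $\nu$ and $\nu'$ in place. The two remainders, once normalized, are at most $(D/\omega)\gamma$. By (b), $W_p(\nu,\nu')\le C\omega^{1/p}\sqrt{p+\log(D/\omega)}$. Now use $\omega^{1/p}\log(1/\omega)\le p$. ∎

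A *rule* is a sequence of measurable maps $P\mapsto r_k(P)\in\mathbb R^d$, $0\le k<n$, with $|r_k|^2\le\min\{1/2,\,1/(n-k)\}$. Given a rule and $S_0$, the recursion
$$P_k=x_1+\dots+x_k,\qquad r_k=r_k(P_k),\qquad S_{k+1}=\mathsf u(S_k,r_k,x_{k+1})\tag{4}$$
defines $S_n$ as a function of $(x_1,\dots,x_n)$.

**Lemma 8 (Sharp Sequential Coupling).** Fix a rule and $S_0\le T_0$. Given $y_1,\dots,y_n$, define $x_k,S_k,T_k$ by (4) together with
$$x_{k+1}=\Gamma_{T_k,S_k,r_k}(y_{k+1}),\qquad T_{k+1}=\mathsf u(T_k,r_k,y_{k+1}).$$
Suppose that $(y_k)$ has $\gamma^{\otimes n}$-density $\Phi(T_n)/\Phi(T_0)$. Then $(x_k)$ has $\gamma^{\otimes n}$-density $\Phi(S_n)/\Phi(S_0)$. Moreover, $X=n^{-1/2}\sum x_k$ and $Y=n^{-1/2}\sum y_k$ satisfy
$$\mathbb E|X-Y|\le\psi(S_0)-\psi(T_0),\qquad |X-Y|\le T_0-S_0\quad\text{a.s.}$$

*Proof.* **Step 1: The law of the hidden path.** By (2), the conditional law of $y_{k+1}$ given the past is $\Lambda_{T_k,r_k}$. That of $x_{k+1}$ is therefore $\Lambda_{S_k,r_k}$. Since $S_k$ and $r_k$ are functions of $x_1,\dots,x_k$, the conditional densities multiply to $\Phi(S_n)/\Phi(S_0)$.

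**Step 2: Order is preserved.** Suppose $\Delta_k:=T_k-S_k\ge0$, and write $\rho=|r_k|$. In the stochastic order,
$$U_{T_k}\preceq U_{S_k}\preceq U_{T_k}+\Delta_k .$$
The first relation holds because $U_{S_k}$ is truncated at a higher point. For the second, $U_{S_k}+S_k$ and $U_{T_k}+T_k$ have densities on $(0,\infty)$ proportional to $\varphi(t-S_k)$ and $\varphi(t-T_k)$. The ratio of the latter to the former is nondecreasing.

Multiplying by $\rho$ and adding independent noise preserves the stochastic order. By (3), the quantile map therefore moves $y_{k+1}$ in the direction of $r_k$ by an amount
$$0\le\delta_k\le\rho\Delta_k .$$
It follows that
$$\Delta_{k+1}=\frac{\Delta_k-\rho\delta_k}{\sqrt{1-\rho^2}}\ge0 .$$
By induction, these relations hold at every step. Also $|X-Y|\le n^{-1/2}\sum_k\delta_k$.

**Step 3: Expected displacement.** Let $g_k=\psi(S_k)-\psi(T_k)\ge0$. Since $\mathbb EU_S=\psi(S)$, we have $\mathbb E[\delta_k\mid\text{past}]=\rho g_k$. Differentiating (2) in $S$ gives
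$$\int\psi(\mathsf u(S,r,x))\,d\Lambda_{S,r}(x)=\sqrt{1-|r|^2}\,\psi(S).$$
Hence $\mathbb E[g_{k+1}\mid\text{past}]=\sqrt{1-\rho^2}\,g_k$. With $h=n-k$, the Cauchy–Schwarz inequality gives
$$\rho+\sqrt{h-1}\sqrt{1-\rho^2}\le\sqrt h .\tag{5}$$
Thus $\mathbb E[\delta_k+\sqrt{h-1}\,g_{k+1}]\le\sqrt h\,\mathbb Eg_k$. Summing over $k$ yields $\mathbb E\sum_k\delta_k\le\sqrt n\,g_0$.

**Step 4: Maximal displacement.** We claim that $\delta_k+\sqrt{h-1}\,\Delta_{k+1}\le\sqrt h\,\Delta_k$. The left side is affine in $\delta_k$, so it suffices to check the two endpoints. At $\delta_k=\rho\Delta_k$, the claim is (5). At $\delta_k=0$, it follows from $\rho^2\le1/h$. Summing gives $\sum_k\delta_k\le\sqrt n\,\Delta_0$. ∎

## B Proof of Theorem 1

**Step 1: Duality.** The set $B_{\alpha,\beta}$ is convex, tight and weakly closed, hence weakly compact. The minimum exists by lower semicontinuity. Kantorovich duality [26, Theorem 5.10] and Sion's minimax theorem give
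$$\min_{\nu\in B_{\alpha,\beta}}W_p^p(\nu,\mu)=\sup_{g,h}\Big\{\int g\,d\mu-\max_{\nu\in B_{\alpha,\beta}}\int h\,d\nu\Big\}.$$
The supremum runs over bounded continuous $g,h$ with $g(x)-h(y)\le\operatorname{dist}(x,y)^p$. Fix such a pair, and take quantile functions under $m$.

**Step 2: Rearranging the potentials.** For $t,t'\in(0,1)$, we claim that
$$g^*(t)-h^*(t')\le\big(F^{-1}(t)-F^{-1}(t')\big)_+^p .\tag{6}$$
The set $A=\{h\le h^*(t')\}$ has measure at least $t'$. If $r>(F^{-1}(t)-F^{-1}(t'))_+$, its $r$-neighborhood has measure at least $t$. On this neighborhood, $g\le h^*(t')+r^p$. Hence $g^*(t)\le h^*(t')+r^p$, and letting $r$ decrease proves (6).

**Step 3: Integration.** The Hardy–Littlewood inequality gives
$$\int g\,d\mu\le\int_0^1g^*f^*=\int_0^1g^*(L_\mu^{-1}(u))\,du .$$
Choose $\nu\in B_{\alpha,\beta}$ with density $\beta$ where $h$ exceeds a threshold, density $\alpha$ where $h$ is below it, and an intermediate density on the level set. For this choice,
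$$\int h\,d\nu=\int_0^1h^*\,dL_{\alpha,\beta}=\int_0^1h^*(L_{\alpha,\beta}^{-1}(u))\,du .$$
Subtracting and applying (6) bounds the dual objective by $\int_0^1(q_\mu-q_{\alpha,\beta})_+^p$.

**Step 4: Equality.** If $f$ is nondecreasing in a height function $\xi$, then $\xi_\#\mu$ has quantile function $q_\mu$. Every $\nu\in B_{\alpha,\beta}$ satisfies $\nu(\xi\le t)\ge L_{\alpha,\beta}(F(t))$, so the quantile function of $\xi_\#\nu$ is at most $q_{\alpha,\beta}$. On the line, $W_p$ is the $L^p$ distance between quantile functions. Thus
$$W_p(\nu,\mu)\ge W_p(\xi_\#\nu,\xi_\#\mu)\ge\|(q_\mu-q_{\alpha,\beta})_+\|_p .\tag{7}$$
∎

## C Proof of Theorem 2

The upper bounds follow from Theorem 1 and $q_\mu\le q_{a,b}$. Let $\mu^\star\in B_{a,b}$ have density $a$ below a threshold of the height function and density $b$ above it. Then $q_{\mu^\star}=q_{a,b}$, so the stated projection has worst-case error exactly $R_p$. It remains to prove the lower bounds.

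**Step 1: Reduction to admissible pairs.** Let $\alpha\in[e^{-\varepsilon},1]$ and $\beta=e^\varepsilon\alpha$. By definition,
$$\min\{q_{a,b},q_{\alpha,\beta}\}=q_{a\vee\alpha,\,b\wedge\beta}.$$
The interval $[a\vee\alpha,b\wedge\beta]$ can be enlarged inside $[a,b]$ to an admissible one. This increases its quantile function while keeping it below $q_{a,b}$. Hence
$$\|(q_{a,b}-q_{\alpha,\beta})_+\|_p\ge R_p .\tag{8}$$

**Step 2: Averaging over rotations.** Let $\mathcal M$ be $\varepsilon$-LDP with worst-case error strictly less than $V$. Its range lies in some $B_{\alpha,\beta}(m')$ with $\beta=e^\varepsilon\alpha$.

The map $O\mapsto O_\#\mu^\star$ is $W_p$-continuous on the compact orthogonal group. Using a finite partition of the group, we can therefore choose a measurable family $\nu_O\in B_{\alpha,\beta}(m')$ with $W_p(\nu_O,O_\#\mu^\star)\le V$.

Let $\bar\nu$ and $\bar m$ be the Haar averages of $O^{-1}_\#\nu_O$ and $O^{-1}_\#m'$. Then $\bar m$ is rotation invariant and $\bar\nu\in B_{\alpha,\beta}(\bar m)$. By convexity of $W_p^p$, we have $W_p(\bar\nu,\mu^\star)\le V$.

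On the sphere $\bar m=\sigma$, so (7) and (8) give $V\ge R_p$.

**Step 3: Replacing the radius.** In the Gaussian case, couple $X\sim\mu^\star$ and $Y\sim\bar\nu$ optimally. Let $\theta=Y/|Y|$, chosen uniformly if $Y=0$. Its law lies between $\alpha$ and $\beta$ times the uniform measure.

Let $\varrho$ be independent and distributed as the norm of a standard Gaussian vector. Then $Y'=\varrho\theta$ has law in $B_{\alpha,\beta}(\gamma)$. By (7) and (8), $\|X_1-Y'_1\|_p\ge R_p$. On the other hand,
$$|X_1-Y_1'|\le|X_1-Y_1|+|\theta_1|\,\big||Y|-\varrho\big|\le(1+|\theta_1|)\,|X-Y|+|\theta_1|\,\big||X|-\varrho\big| .$$
Multiplying by $1-|\theta_1|$ and rearranging gives
$$|X_1-Y'_1|\le|X-Y|+|\theta_1|\Big(|X_1|+|Y'_1|+\big||X|-\varrho\big|\Big).$$
By Lemma 7(a), the bracket has $L^{2p}$ norm at most $C\sqrt{p+\varepsilon+\log b}$. By independence,
$$\|\theta_1\|_{2p}=\|Y_1'\|_{2p}/\|\varrho\|_{2p}\le C\sqrt{(p+\varepsilon)/d}.$$
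The Cauchy–Schwarz inequality now gives $R_p\le V+C(p+\varepsilon+\log b)/\sqrt d$. ∎

## D Proof of Theorem 3

For a rule and $S_0=z_{a,b}$, let $\hat\mu$ be the law of $n^{-1/2}\sum x_k$ when $(x_k)$ has $\gamma^{\otimes n}$-density $a+(b-a)\Phi(S_n)$, with $S_n$ given by (4). We first show that the rule of Algorithm 1 represents the input accurately.

**Lemma 9 (Approximation).** For $\mu\in B_{a,b}$ and the rule and parameters of Theorem 3, $W_p(\mu,\hat\mu)\le\eta$.

*Proof.* Put $g=(f-a)/(b-a)$, so that $0\le g\le1$ and $\int g\,d\gamma=s$. Write $n_0=n/\ell=n-N$, and note that $\kappa\le\ell$.

**Step 1: Derivative bounds.** The function $G(t,x)=\mathbb E\,g((x+\sqrt{n-t}\,\zeta)/\sqrt n)$ is smooth, takes values in $(0,1)$, and solves $\partial_tG+\frac12\Delta G=0$. With $g$ evaluated at the same random point,
$$\nabla G=\frac{\mathbb E[g\zeta]}{\sqrt{n-t}},\qquad\nabla^2G=\frac{\mathbb E[g(\zeta\zeta^\top-I)]}{n-t}.$$
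Among $[0,1]$-valued functions with mean $G$, the correlation with a linear form is maximized by a half-space indicator. Hence $|\mathbb E[g\zeta]|\le\varphi(\Sigma)$.

Let $A$ be symmetric with $\|A\|_F=1$, and put $Z=\langle A,\zeta\zeta^\top-I\rangle$. Diagonalizing and using $-v-\frac12\log(1-2v)\le2v^2$ for $|v|\le\frac14$ gives $\mathbb Ee^{Z/4}\le e$. Jensen's inequality under the density $g/G$ then gives $\mathbb E[gZ]\le4G\log(e/G)$. Applying this to $1-g$ and $-A$ gives the same bound with $1-G$ in place of $G$.

Now $\min\{G,1-G\}$ is comparable to $\varphi(\Sigma)/(1+|\Sigma|)$, and $\nabla^2\Sigma=\nabla^2G/\varphi(\Sigma)+\Sigma\,\nabla\Sigma\nabla\Sigma^\top$. We conclude that
$$|\nabla\Sigma|\le\frac1{\sqrt{n-t}},\qquad\|\nabla^2\Sigma\|_F\le\frac{C(1+|\Sigma|)}{n-t}.\tag{9}$$
In particular, the projection in step (a) of the algorithm has no effect.

**Step 2: Moments.** Let $(P_t)_{t\le n}$ be Brownian motion under $\mathbb P$, and set $d\mathbb Q=s^{-1}g(P_n/\sqrt n)\,d\mathbb P$. Write $x_k=P_k-P_{k-1}$, $\Sigma_t=\Sigma(t,P_t)$ and $w_t=\nabla\Sigma(t,P_t)$. Then $r_k=w_k$ for $k<N$, and $\Sigma_0=S_0$.

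Let $t\le N$, and let $\zeta_0$ be an independent standard normal. Under $\mathbb P$, the variable $\Sigma_t-\zeta_0$ is a $\sqrt\ell$-Lipschitz function of a standard Gaussian vector, by (9). It is positive with probability $\mathbb E_{\mathbb P}\Phi(\Sigma_t)=s$. Gaussian concentration therefore forces $|\mathbb E_{\mathbb P}\Sigma_t|\le\sqrt{2\kappa\ell}$.

Since $\mathbb Q\le\mathbb P/s$, Lemma 7(a) gives
$$\big\|1+|\Sigma_t|\big\|_8\le C\sqrt{\kappa\ell}\le C\ell\tag{10}$$
under both $\mathbb P$ and $\mathbb Q$. All norms below are taken under $\mathbb Q$.

**Step 3: The error of one step.** The heat equation gives $\partial_t\Sigma+\frac12\Delta\Sigma=\frac12\Sigma|\nabla\Sigma|^2$. By Girsanov's theorem, $dP_t=dB_t+\psi(\Sigma_t)w_t\,dt$ on $[0,N]$, for a $\mathbb Q$-Brownian motion $B$. Itô's formula yields
$$d\Sigma_t=w_t\cdot dP_t+\tfrac12\Sigma_t|w_t|^2dt,$$
$$dw_t=\nabla^2\Sigma\,dB_t+\Big[(\Sigma_t+\psi(\Sigma_t))\,\nabla^2\Sigma\,w_t+\tfrac12|w_t|^2w_t\Big]dt .$$
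Let $k<N$ and $t\in[k,k+1]$. We use (9), (10) and the Burkholder–Davis–Gundy inequality, whose constant does not depend on $d$. They give
$$\|w_t-w_k\|_4\le\frac{C\ell^2}{n_0},\qquad\|\Sigma_t-\Sigma_k\|_2+\|w_k\cdot x_{k+1}\|_2\le\frac{C\ell}{\sqrt{n_0}} .$$
Expanding $(1-|w_k|^2)^{-1/2}$, we obtain
$$\Sigma_{k+1}=\mathsf u(\Sigma_k,w_k,x_{k+1})+M_k+E_k,$$
where $M_k=\int_k^{k+1}(w_t-w_k)\cdot dB_t$ and
$$\begin{aligned}E_k={}&\int_k^{k+1}\Big[\psi(\Sigma_t)(w_t-w_k)\cdot w_t+\tfrac12\big(\Sigma_t|w_t|^2-\Sigma_k|w_k|^2\big)\Big]dt\\&+O\big(|w_k|^2|w_k\cdot x_{k+1}|+|w_k|^4|\Sigma_k|\big).\end{aligned}$$
The preceding bounds and Hölder's inequality give
$$\|M_k\|_2\le C\ell^2n_0^{-1},\qquad\|E_k\|_2\le C\ell^3n_0^{-3/2}.$$

**Step 4: Accumulation.** Let $e_k=\Sigma_k-S_k$ and $v_k=\prod_{j<k}\sqrt{1-|r_j|^2}$. Then $e_0=0$ and
$$v_{k+1}e_{k+1}=v_ke_k+v_{k+1}(M_k+E_k).$$
The factor $v_{k+1}\le1$ is known at time $k$, so the terms $v_{k+1}M_k$ are orthogonal. Also $v_N^2\ge\prod_{j<N}(1-\frac1{n-j})=1/\ell$. Therefore
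$$\|e_N\|_2\le C\sqrt\ell\,\big(\sqrt n\,\ell^2n_0^{-1}+n\ell^3n_0^{-3/2}\big)\le C\ell^5n^{-1/2}.$$

Let $\mathbb Q'$ and $\hat{\mathbb Q}$ have $\mathbb P$-densities $\Phi(\Sigma_N)/s$ and $\Phi(S_N)/s$. We have
$$\big(1-\Phi(S_N)/\Phi(\Sigma_N)\big)_+\le|e_N|(2+|\Sigma_N|).$$
This is trivial for $|e_N|>1$, and otherwise follows from $(\log\Phi)'(x)\le1+|x|$. The measures $\mathbb Q$ and $\mathbb Q'$ agree up to time $N$. Taking expectations gives
$$\mathrm{TV}(\mathbb Q',\hat{\mathbb Q})\le C\ell^6n^{-1/2}\le C\ell^{-p}.$$

**Step 5: Conversion to $W_p$.** Let $\mu_+,\mu_+',\hat\mu_+$ be the laws of $P_n/\sqrt n$ under $\mathbb Q,\mathbb Q',\hat{\mathbb Q}$. All three are at most $\gamma/s$. Lemma 7(c) gives $W_p(\mu'_+,\hat\mu_+)\le C\sqrt{(p+\kappa)/\ell}$.

Condition on the path up to time $N$. The vector $(P_n-P_N)/\sqrt{n_0}$ has law $\gamma$ under $\mathbb Q'$, and law at most $\gamma/\Phi(\Sigma_N)$ under $\mathbb Q$. By Lemma 7(b),
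$$W_p(\mu_+,\mu'_+)\le\frac{C}{\sqrt\ell}\Big\|\sqrt{p-\log\Phi(\Sigma_N)}\Big\|_p\le C\sqrt{\frac{p+\kappa}\ell}.$$
The last inequality uses $\mathbb Q(\Phi(\Sigma_N)\le se^{-u})\le e^{-u}$.

Finally, $S_n=S_N$, so $\hat\mu=a\gamma+(1-a)\hat\mu_+$, while $\mu=a\gamma+(1-a)\mu_+$. Hence $W_p(\mu,\hat\mu)\le C\sqrt{(p+\kappa)/\ell}\le\eta$. ∎

*Proof of Theorem 3.*

**Step 1: Privacy.** By (2), step (b) defines a probability density for every value of $r_k$. Since $\alpha+(\beta-\alpha)\Phi(T_0)=1$, the conditional densities multiply to
$$\alpha+(\beta-\alpha)\Phi(T_n)\in[\alpha,\beta].\tag{11}$$
Under $\gamma^{\otimes n}$, the output $Y$ has law $\gamma$. Thus $\nu\in B_{\alpha,\beta}$. For a randomized oracle, condition on its random bits.

**Step 2: The $W_1$ bound.** We have $\mathsf u(-S,-r,x)=-\mathsf u(S,r,x)$. The recursion of the algorithm is therefore that of Lemma 8, for the rule $\iota r$ and the initial values $\iota S_0\le\iota T_0$. Let $\hat\mu_\iota$ and $\nu_\iota$ be the laws of $X$ and $Y$ in that lemma.

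Set $(c,c')=(1-a,1-\alpha)$ if $\iota=1$, and $(c,c')=(b-1,\beta-1)$ if $\iota=-1$. In both cases,
$$0<c'\le c,\qquad J_{a,b}=c\,\psi(\iota S_0),\qquad J_{\alpha,\beta}=c'\psi(\iota T_0).$$
The definition of $\hat\mu$, equation (11) and $\Phi(-t)=1-\Phi(t)$ give
$$\hat\mu-\gamma=\iota c\,(\hat\mu_\iota-\gamma),\qquad\nu-\gamma=\iota c'(\nu_\iota-\gamma).$$
Subtracting,
$$\iota(\hat\mu-\nu)=(c-c')(\hat\mu_\iota-\gamma)+c'(\hat\mu_\iota-\nu_\iota).$$
Integrate this identity against a 1-Lipschitz function. Bound the first term by Lemma 7(b), using $\hat\mu_\iota\le\gamma/\Phi(\iota S_0)$, and the second by Lemma 8. Kantorovich–Rubinstein duality gives
$$W_1(\hat\mu,\nu)\le(c-c')\psi(\iota S_0)+c'\big(\psi(\iota S_0)-\psi(\iota T_0)\big)=J_{a,b}-J_{\alpha,\beta}.\tag{12}$$
This holds for every rule. Lemma 9 now proves part 2. A maximizer in (1) has $\alpha<1<\beta$, because such admissible pairs exist and have $J_{\alpha,\beta}>0$.

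**Step 3: The $W_p$ bound.** If $\iota=1$, then
$$\hat\mu=a\gamma+(\alpha-a)\hat\mu_1+(1-\alpha)\hat\mu_1,\qquad\nu=a\gamma+(\alpha-a)\gamma+(1-\alpha)\nu_1 .$$
Couple the corresponding components. Use Lemma 7(b) for the second pair and the almost sure bound of Lemma 8 for the third. This gives $W_p(\hat\mu,\nu)\le C\alpha^{1/p}\sqrt{p+\kappa}+T_0-S_0$. Lemma 9 completes the proof. ∎

## E Proof of Corollary 4

Use the parameters of Theorem 3 with $p=1$ and accuracy $\eta/2$. For each $k<N$, draw $Md$ independent Gaussian vectors in advance. Estimate $G$ and $\nabla G$ by the empirical versions of the expectations in Step 1 of Lemma 9. This takes $NMd$ evaluations of $f$, and both mean squared errors are at most $1/M$.

Conditionally on these draws, the algorithm follows a rule $\tilde r$. Privacy and (12) therefore hold, with $\hat\mu$ replaced by the measure $\tilde\mu$ associated with $\tilde r$. By convexity of $W_1$, it suffices to prove that $\mathbb EW_1(\tilde\mu,\hat\mu)\to0$ as $M\to\infty$. All limits below are uniform in $d$ and in $\mu\in B_{a,b}$.

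Run (4) with both rules on the same sequence $(x_k)\sim\gamma^{\otimes n}$. By (10), the variables $\Sigma_k$ are uniformly tight. The map $(G,v)\mapsto v/\varphi(\Phi^{-1}(G))$ has a dimension-free modulus of continuity when $v$ is bounded and $G$ stays away from 0 and 1. Projection onto a ball is 1-Lipschitz. Hence $\tilde r_k-r_k\to0$ in probability.

Given the past and the auxiliary draws, $(\tilde r_k-r_k)\cdot x_{k+1}$ is centered normal with variance $|\tilde r_k-r_k|^2$. Similarly, $r_k\cdot x_{k+1}$ has variance at most $1/2$. Since $N$ is fixed, induction on $k$ gives $\tilde S_N-S_N\to0$ in probability.

Thus $\mathbb E\,\mathrm{TV}(\tilde\mu,\hat\mu)\le b\,\mathbb E|\Phi(\tilde S_N)-\Phi(S_N)|\to0$. Lemma 7(c) concludes the proof, with $M$ independent of $d$. ∎

## F Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Write $J=J_{a,b}$, $z=-z_{a,b}$ and $f_0(t)=a+(b-a)\mathbf 1\{t>z\}$.

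Theorem 1 with $\alpha=\beta=1$ gives $W_1(\mu,\gamma)\le J$ on the band. The mixture therefore has error at most $(1-\lambda)J$.

On the input $\mu^\star=f_0(x_1)\gamma$, KPM returns a two-valued density with the same threshold and with ratio at most $e^\varepsilon$. Its output is thus $\lambda'\mu^\star+(1-\lambda')\gamma$ with $\lambda'\le\lambda$. Comparing the means of $x_1$ gives error at least $(1-\lambda)J$.

Now take a linear mechanism with kernel $K$ and worst-case error $V$. We may assume $V\le J$. Let $X\sim\gamma$ and $Y\sim K(X,\cdot)$, and let $\pi_y$ be the conditional law of $X$ given $Y=y$.

**Step 1: A posterior bound.** Let $\mathcal G$ be the finite $\sigma$-field generated by the events $\{x_i>z\}$. On input $f\gamma$, the output has density $y\mapsto\int f\,d\pi_y$ with respect to the law of $Y$. Privacy thus gives $\int f\,d\pi_y\le e^\varepsilon\int f'\,d\pi_y$ for almost every $y$. This holds simultaneously for all $\mathcal G$-measurable densities $f,f'$ in the band, since they form a finite-dimensional family.

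Let $\chi$ be $\mathcal G$-measurable with values in $[0,1]$. Put $w=\int\chi\,d\gamma$ and $w_0=\min\{\frac{1-a}{b-1},\frac{b-1}{1-a}\}\le1$. If $w\le w_0$, then
$$f=1+(b-1)(\chi-w),\qquad f'=1-(1-a)(\chi-w)$$
are densities in the band. For this pair, the privacy inequality rearranges to $\int\chi\,d\pi_y\le\lambda+w$. For every value of $w$, we therefore have
$$\int\chi\,d\pi_y\le\lambda+w/w_0 .\tag{13}$$

**Step 2: Testing all coordinates.** Define
$$\Psi_y(x)=\frac1d\sum_{i=1}^d(y_i-z)f_0(x_i),\qquad A(y)=\Psi_y(y),\qquad B(y)=\int\Psi_y\,d\gamma=\frac1d\sum_{i=1}^d(y_i-z).$$
Test the input $f_0(x_i)\gamma$ with the $i$-th coordinate, and average over $i$. This gives
$$V\ge J-z-\mathbb E\Psi_Y(X).$$
We have $\Psi_y\le A(y)$ pointwise, and the standard deviation of $\Psi_y$ under $\gamma$ is at most $b|y-z\mathbf 1|/d$. Applying (13) to $\chi=(\Psi_y-B(y))_+/(A(y)-B(y))$ gives
$$\int\Psi_y\,d\pi_y\le\lambda A(y)+(1-\lambda)B(y)+\frac{b\,|y-z\mathbf 1|}{w_0d}.$$
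This inequality is trivial when $A(y)=B(y)$.

The functions $A$ and $B$ are $(b/\sqrt d)$-Lipschitz, with Gaussian means $J-z$ and $-z$. The law of $Y$ is within $J$ of $\gamma$ in $W_1$, so $\mathbb E|Y-z\mathbf 1|\le J+(1+|z|)\sqrt d$. Hence $\mathbb E\Psi_Y(X)\le\lambda J-z+O_{a,b}(d^{-1/2})$, which proves the lower bound. ∎

*Proof of Corollary 6.* We use $-\Phi^{-1}(t)=\sqrt{2\log(1/t)}+o(1)$ as $t\to0$. Jensen's inequality gives $e^{tJ_{\alpha,\beta}}\le\beta e^{t^2/2}$ for all $t$, so $J_{\alpha,\beta}\le\sqrt{2\log\beta}$. In the same way, $J_{a,b}\le\sqrt{2\log b}$.

Also $J_{a,b}=(1-a)\psi(z_{a,b})\ge-(1-a)z_{a,b}$. Thus $J_{a,b}=\sqrt{2\log b}+o(1)$. Since $\beta\le e^\varepsilon$, equation (1) gives
$$R_p\ge R_1\ge\sqrt{2\log b}-\sqrt{2\varepsilon}-o(1).$$

For the upper bound, take $\alpha=\varepsilon^{-p}$, $\beta=e^\varepsilon\alpha$ and $\eta=1/\varepsilon$. For large $b$, this pair is admissible, $z_{\alpha,\beta}\ge z_{a,b}$ and $\kappa=O(\varepsilon)$. Part 3 of Theorem 3 bounds the error of GTM by $\sqrt{2\log b}-\sqrt{2\varepsilon}+o(1)$, with $n=\operatorname{polylog}b$. Its outputs lie in $B_{\alpha,\beta}$, so (7) and (8) give the same upper bound on $R_p$.

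Finally, $\lambda=O(b^{\vartheta-1})$ for $\vartheta<1$, and $\lambda\to1/2$ for $\vartheta=1$. ∎
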